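# Decode-Forward Is Nearly but Not Exactly Optimal for the Gaussian Multiple-Access Relay Wiretap Channel with a Low-Noise Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far decode-forward (DF) can be improved on the Gaussian multiple-access relay wiretap channel (GMARC-WT) of Dai and Ma, when the wiretapper is noisier than the legitimate receiver. Let $\nu$ be the ratio of the relay's noise variance to the receiver's, $P$ the total power of the transmitters, and $P_r$ the power of the relay. First, we show that the secrecy sum capacity strictly exceeds the Gaussian DF rate whenever $0<\nu<P/(P+P_r)$. Our code makes the relay fail to decode about half of a family of short messages, and uses the pattern of failures to confuse the wiretapper. Second, we prove an outer bound for arbitrary codes. As $\nu\to0$ with the other parameters fixed, the excess over DF is at least of order $\nu^5/\log^4(1/\nu)$ and at most of order $\nu^3\log^2(1/\nu)$. Finally, when neither transmitter is too weak, we determine the whole secrecy capacity region to the latter accuracy, and exactly for a noiseless relay.

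## I. Introduction

Wyner [1] showed that a transmitter can hide a message from a degraded wiretapper by giving up part of its rate to dummy randomness. Leung-Yan-Cheong and Hellman [2] solved the Gaussian case, and Csiszár and Körner [3] removed the degradedness assumption. In a network, one must also decide which node supplies the randomness. The work closest to ours is as follows.

- For the multiple-access channel, Tekin and Yener [4] found the secrecy sum capacity of the degraded Gaussian model without a relay.

- For the relay channel with a wiretapper, Lai and El Gamal [5] adapted the DF and compress-forward (CF) strategies of [6]. They also introduced noise-forward (NF), which Tang et al. [7] extended. In the numerical study of [5], DF meets an outer bound evaluated at Gaussian inputs when the relay is near the source. The authors note that such inputs need not be optimal, and leave the gap open. Capacity results are known for some channels with orthogonal components [8] and some diamond channels [9].

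- For the Gaussian relay channel without secrecy, the cut-set bound was improved in [10]–[12]. We borrow the use of reverse hypercontractivity from Liu and Özgür [11].

Dai and Ma [13] added a trusted relay to the multiple-access wiretap channel. They compared DF, NF and CF, found DF best when the relay has little noise, and observed that the gap between their bounds narrows as this noise decreases.

In this paper, we study the true gap in that regime. Our benchmark is the Gaussian DF rate of [5], because the larger DF expression in [13] is not achievable in general (Section III-B). First, we construct a code that beats the benchmark at every sufficiently small positive relay noise. Second, we show that no code beats it by more than the cube of the relay noise, up to logarithms. Finally, we pass from the sum rate to the region, under a condition on the two powers. To our knowledge, neither the strict gain nor the cubic bound was known, even for one transmitter. We do not determine the exact order of the gap.

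Logarithms are natural, and $C(x)=\frac12\log(1+x)$. The symbol $G_N$ denotes a vector of i.i.d. $\mathcal N(0,N)$ components, independent of everything else, and $\phi_N$ is its density. Block-length superscripts are dropped where no confusion arises.

Section II states the bounds on the sum capacity. Section III treats the region and an example, and Section IV concludes. The proofs are in the appendices.

## II. Gaussian multiple-access relay wiretap channel with a low-noise relay

### A. Inner bounds on the secrecy sum capacity

As in [13], the relay, the legitimate receiver and the wiretapper observe
$$Y_r=X_1+X_2+Z_r,\qquad Y=X_1+X_2+X_r+Z_1,\qquad Z=X_1+X_2+X_r+Z_2. \tag{2.1}$$
The noises are mutually independent, white and Gaussian, with variances $N_r$, $N_1$ and $N_2$. We assume $0<N_1<N_2$ throughout.

**Definition 1 (Channel encoders).** The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Transmitter $k$ maps $W_k$ and private randomness to $X_k\in\mathbb R^n$, with $\mathbb E\|X_k\|^2\le nP_k$.

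**Definition 2 (Relay encoder).** The symbol $X_{r,i}$ is a function of $Y_r^{i-1}$ and private randomness, and $\mathbb E\|X_r\|^2\le nP_r$.

**Definition 3 (Decoder).** The receiver estimates $(W_1,W_2)$ from $Y^n$.

A rate pair is achievable if the error probability and $\frac1nI(W_1,W_2;Z^n)$ can both be made to vanish. Let $\mathcal R$ be the closure of the set of achievable pairs, and $C_\Sigma$ the largest $R_1+R_2$ in $\mathcal R$. All powers are positive. Put
$$P=P_1+P_2,\qquad \nu=\frac{N_r}{N_1},\qquad \nu_0=\frac{P}{P+P_r},$$
$$\psi(s)=C(s/N_1)-C(s/N_2),\qquad S(p)=P+P_r+2\sqrt{P_r(P-p)}.$$
The function $\psi$ is increasing and concave. For $0\le\nu<\nu_0$, the equation $p=\nu S(p)$ has a unique solution $p^*\in[0,P)$. Define
$$S^*=S(p^*)=\Big(\sqrt{P-\nu P_r}+\sqrt{(1-\nu)P_r}\Big)^2,\qquad R_{DF}=\psi(S^*). \tag{2.2}$$

Our starting point is the DF bound of [5, Theorem 2], applied to frames within which the relay may also act causally. Such frames are channels with in-block memory in the sense of [14].

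**Theorem 1 (Inner bound 1: DF over frames).** Let $\Gamma$ be a random variable, $F$ a random vector in $\mathbb R^L$, and $U$ a centered Gaussian vector independent of $(F,\Gamma)$. Let $c$ be a constant and $\Pi:\mathbb R^L\to\mathbb R^L$ a strictly causal map, which may depend on $\Gamma$. In (2.1), set
$$X_1+X_2=U+F,\qquad X_r=cU+\Pi(F+Z_r).$$
If these two vectors have mean energies at most $LP$ and $LP_r$, then
$$L\,C_\Sigma\ge\min\{I(F;F+Z_r|\Gamma),\ I(U,F;Y|\Gamma)\}-I(U,F;Z|\Gamma). \tag{2.3}$$

*Proof:* See Appendix A. ∎

**Remark 1.** Take $L=1$, $\Pi=0$ and $F\sim\mathcal N(0,p)$. Then (2.3) is the Gaussian DF rate
$$\min\{C(p/N_r),\,C(s/N_1)\}-C(s/N_2),$$
where $s\le S(p)$ is the received signal power. Since $s>S^*$ forces $p<p^*$, the maximum is $R_{DF}$, attained at $(p,s)=(p^*,S^*)$.

**Theorem 2 (Inner bound 2: DF with erasures).** Fix $P,P_r,N_1,N_2$ and $\bar\nu<\nu_0$. There is $\kappa>0$ such that, for all $0<\nu\le\bar\nu$,
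$$C_\Sigma\ge R_{DF}+\kappa\,\frac{\nu^5}{\log^4(e/\nu)}. \tag{2.4}$$
In particular, $C_\Sigma>R_{DF}$ for every $0<\nu<\nu_0$.

*Proof:* See Appendix B. ∎

**Remark 2.** The idea of the code is as follows.

- In DF, all dummy randomness crosses the link to the relay. Randomness created at the relay would relieve that link and free transmitter power for coherent signaling. NF creates such randomness, but spends relay power on it.

- Our transmitter sends short messages at the relay's decoding threshold, and follows each with a pulse determined by that message. If the relay has decoded, it sends the pulse too, and the pulse acts as coherent signal. If it has not, the pulse acts as fresh information for the relay. Almost no power is wasted in either case.

- Which case occurs depends on the relay's noise. The pattern of erasures is therefore dummy randomness obtained almost for free.

### B. Outer bounds on the secrecy sum capacity

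**Theorem 3 (Outer bound).** Fix $P,P_r,N_1,N_2$. For every $\nu\ge0$,
$$C_\Sigma\le\psi\big((\sqrt P+\sqrt{P_r})^2\big), \tag{2.5}$$
with equality at $\nu=0$. Moreover, there are $K<\infty$ and $\nu_1>0$ such that, for all $0<\nu\le\nu_1$,
$$C_\Sigma\le R_{DF}+K\nu^3\log^2(1/\nu). \tag{2.6}$$

*Proof:* See Appendix C. ∎

**Remark 3.** Thus (2.2) gives the expansion of $C_\Sigma$ through the term in $\nu^2$. A cut-set argument would replace $N_r$ by $N_rN_1/(N_r+N_1)$, which already changes $R_{DF}$ by order $\nu^2$.

The next result explains why our code needs a sharp decoding threshold. Write $X=X_1+X_2$ and $\hat X_i=\mathbb E[X_i|Y_r^{i-1}]$. Call a sequence of codes *$K_0$-regular* if there are maps $g_n(x,z)$, $K_0$-Lipschitz in $z$ for the Euclidean norm, such that
$$\mathbb E\|\hat X-g_n(X,Z_r)\|^2=o(n).$$
This holds, for instance, if the prediction is a function of the codewords plus a linear function of the noise with operator norm at most $K_0$. It places no restriction on the relay encoder.

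**Theorem 4 (Outer bound for regular codes).** Fix $P,P_r,N_1,N_2$ and $K_0$. For all sufficiently small $\nu>0$, every rate pair achieved by $K_0$-regular codes satisfies $R_1+R_2\le R_{DF}$.

*Proof:* See Appendix D. ∎

## III. Secrecy capacity region

### A. Capacity results

Let $\mathcal T(r)=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le r\}$.

**Theorem 5.** Suppose that $0\le\nu<\nu_0$ and
$$N_2-N_1\le \frac{\min\{P_1,P_2\}}{P}\,(P+P_r). \tag{3.1}$$
Then $\mathcal T(R_{DF})\subseteq\mathcal R$, with equality if and only if $\nu=0$. If also $0<\nu\le\nu_1$, then $\mathcal R\subseteq\mathcal T\big(R_{DF}+K\nu^3\log^2(1/\nu)\big)$.

*Proof:* See Appendix E. ∎

### B. Numerical examples and discussions

The example in [13] has $P_1=5$, $P_2=6$, $P_r=20$, $N_1=2$ and $N_2=14$. It satisfies (3.1), and $\nu<\nu_0$ means $N_r<22/31$. For $N_r=0.5$, $0.1$ and $0$, the rate $R_{DF}$ is about $1.222$, $1.269$ and $1.277$ bits. In the first two cases the sum capacity is strictly larger, although the gain we prove is far too small to plot. In the third, which is the setting of [13, Fig. 5], the capacity region is exactly $\mathcal T(R_{DF})$.

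At $N_r=0$, the DF expression of [13, Theorem 5] gives the sum rate
$$\tfrac12\log_2 16.5-\tfrac12\log_2\tfrac{45}{34}\approx1.820\text{ bits},$$
which contradicts (2.5). Its equivocation analysis treats the relay's sequence as freshly drawn noise, whereas the transmitters' indices determine that sequence. We also do not use [13, Theorem 8]. Its proof bounds the variance of $X_1+X_2+X_r$ by $P+P_r$, which fails for coherent signaling.

## IV. Conclusion

For the GMARC-WT with $N_1<N_2$ and $0<\nu<P/(P+P_r)$, Gaussian DF does not achieve the secrecy sum capacity, because the relay's decoding failures can serve as dummy randomness. As $\nu\to0$, the best possible improvement lies between $\nu^5$ and $\nu^3$, up to logarithmic factors. The exact exponent remains open.

## Appendix A. Proof of Theorem 1

By time sharing, $C_\Sigma$ is concave in the powers and hence continuous. We may therefore assume that the energy inequalities are strict. It suffices to serve one transmitter of power $P$, since transmitter $k$ can play that role for a fraction $P_k/P$ of the time.

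Regard a frame as one use of a memoryless relay channel with time-sharing variable $\Gamma$. When the relay chooses the input $\tilde u\in\mathbb R^L$, it physically sends $c\tilde u+\Pi(Y_r-\tilde u)$. Apply the DF coding theorem [6], [15] with transmitter input $U+F$ and relay input $U$. Let $t$ be any rate per frame below the minimum in (2.3). Random block Markov codes over $b$ frames let both the relay and the receiver decode a uniform message $M$ of rate $t$, with error probability tending to zero. Let each node fall silent if it would exceed its energy budget. This event also has vanishing probability.

Let $\mathcal C$ comprise the code-books and the values of $\Gamma$. In the ideal system, where the relay never errs and nobody falls silent, each frame has the law in the theorem. Memorylessness then gives
$$I(M;Z^{bL}|\mathcal C)\le b\,I(U,F;Z|\Gamma).$$
The real and ideal outputs agree with probability tending to one, and $H(M)=O(b)$. So the real leakage is larger by at most $o(b)$. By Markov's inequality, some realization of $\mathcal C$ has vanishing error probability and leakage at most $bI(U,F;Z|\Gamma)+o(b)$.

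Finally, a memoryless wiretap channel with input $M$ supports the secrecy rate $I(M;Y)-I(M;Z)$ [3]. Applying this to repeated uses of the whole block proves (2.3). ∎

## Appendix B. Proof of Theorem 2

**Random Gaussian code-books.** Let $x\sim\mathcal N(0,sI_\ell)$ and $y=x+G_N$. Put
$$\imath=\imath(x,y)=\log\frac{\phi_N(y-x)}{\phi_{s+N}(y)},\qquad I_0=\ell\, C(s/N),\qquad \rho^2=\frac{s}{s+N}.$$
Diagonalizing the quadratic form shows that $\imath-I_0$ has the law of $\rho\sum_{i=1}^\ell\xi_i\xi_i'$, with independent standard normal factors. Hence, for $|\theta|\le1$,
$$\mathbb E e^{\theta\imath}=e^{\theta I_0}(1-\theta^2\rho^2)^{-\ell/2}\le e^{(\theta+\theta^2)I_0}. \tag{B1}$$
For an independent codeword $x'$ and any fixed $y$, we have $\mathbb E e^{\imath(x',y)}=1$. The following lemma uses standard resolvability arguments [16].

**Lemma 1.** Let $B$ be an index with finitely many values, $D$ side information, and $\pi(b)=\Pr\{B=b|D\}$. Let the codewords $x(b)$ be i.i.d. $\mathcal N(0,sI_\ell)$ and independent of $(B,D)$, and let $y=x(B)+G_N$.

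(a) For $t>0$ and $0<\theta\le1$,
$$I(B;y|D,x(\cdot))\ge \Pr\{\pi(B)\le e^{-t}\}\,I_0-\theta^{-1}e^{-\theta t+(\theta+\theta^2)I_0}-e^{-I_0/4}.$$

(b) Suppose that $B$ is uniform on $e^k$ values. Except with probability at most $e^{-t}$, the posterior probability of the true index given $(y,x(\cdot))$ is at most $e^{\imath(x(B),y)-k+t}$.

*Proof:* The information in (a) equals $I_0-\mathbb E\log\sum_b\pi(b)e^{\imath(x(b),y)}$. By Jensen's inequality over the unsent codewords, it is at least $I_0-\mathbb E\log(1+\pi(B)e^{\imath})$. Here $\imath=\imath(x(B),y)$ is independent of $\pi(B)$. When $\pi(B)\le e^{-t}$, use $\log(1+z)\le z^\theta/\theta$. Otherwise use $\log(1+e^\imath)\le\imath+e^{-\imath/2}$. Then apply (B1).

In (b), the posterior probability is $e^{\imath-k}/r(y)$, where $r$ is the output density of the code-book divided by $\phi_{s+N}$. A change of measure gives $\Pr\{r(y)<e^{-t}\}\le e^{-t}$. ∎

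**Parameters.** Scale the channel so that $N_1=1$ and $N_r=\nu$. For a large constant $\Lambda$, set
$$\mathcal E=\Lambda\log(e/\nu),\qquad \gamma=\mathcal E/\nu,\qquad \ell=\lceil\Lambda\gamma^4\rceil,\qquad q=p^*/2,\qquad e^k=\lceil e^{\ell C(q/\nu)}\rceil.$$
The constants in $O$, $\Omega$ and $\Theta$ depend only on $P,P_r,N_2,\bar\nu$. The symbol $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in $0<\nu\le\bar\nu$. Since $\gamma\ge\Lambda/\nu$,
$$\gamma^2/\sqrt\ell=o(1),\qquad \mathcal E^2/\ell+e^{-\Omega(\mathcal E)}+\ell e^{-\Omega(\gamma)}=o(\nu). \tag{B2}$$
Note that $q/\nu=S^*/2=\Theta(1)$ and $P-p^*=\Theta(1)$.

**Code-book construction.** A *cell* has a uniform index $B$ with $e^k$ values. It also has two independent i.i.d. code-books: words $g(b)\sim\mathcal N(0,qI_\ell)$ and pulses $f(b)\sim\mathcal N(0,(\mathcal E/\ell)I_\ell)$. Define
$$y=g(B)+Z_r,\qquad A=\mathbf 1\{\imath(g(B),y)\ge k+\gamma\},\qquad \alpha=\Pr\{A=1\}.$$
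For a constant $\kappa_0\in(0,1]$ chosen below, put
$$\bar p=p^*-\frac{\kappa_0\nu}{\ell},\qquad p=\bar p-\frac{(1-\alpha)\mathcal E}{2\ell},\qquad u=P-p-\frac{\mathcal E}{2\ell},\qquad c=\sqrt{\frac{P_r}{P-\bar p+\mathcal Ee^{-\gamma}/\ell}}.$$
Then $p=p^*(1-o(1))$, and $u$ and $c$ are $\Theta(1)$.

A frame contains $J$ independent cells, whose code-books form $\Gamma$. All information quantities below are conditioned on $\Gamma$. The frame has two halves of length $J\ell$, marked by one and two primes. Take $U\sim\mathcal N(0,uI)$ and
$$F'=V'+(g_j(B_j))_{j\le J},\qquad F''=V''+(f_j(B_j))_{j\le J}.$$
Here $V''$ is i.i.d. $\mathcal N(0,p)$. The vector $V'$ is a uniformly chosen word of a fixed code, of power at most $p-q$, for $J$ uses of the channel $v\mapsto v+y$. By the channel coding theorem and Fano's inequality, we can choose $J$ and this code so that its error probability is at most $e^{-\gamma}$ and
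$$\tfrac1J I(V';F'+Z_r')\ge h(y+G_{p-q})-h(y)-e^{-\gamma}. \tag{B3}$$
Almost surely, $(F,\Gamma)$ determines $V'$, $V''$ and all the $B_j$.

**Relay encoding.** The map $\Pi$ is zero in the first half. The relay then decodes and subtracts $V'$, obtaining estimates $\hat y_j$. In the second half of cell $j$, it sets $\Pi_j=cf_j(b)$ for the least $b$ with $\imath(g_j(b),\hat y_j)\ge k+\gamma$. If there is no such $b$, it sets $\Pi_j=0$.

With the true $y_j$, Markov's inequality shows that some wrong index passes the test with probability at most $e^{-\gamma}$. Thus $\Pi_j$ differs from the ideal signal $\Pi_j^\circ=cA_jf_j(B_j)$ with probability at most $2e^{-\gamma}$. The selected index is independent of $f_j$, so the relay's power is at most
$$c^2\Big(u+\frac{(\alpha+2e^{-\gamma})\mathcal E}{2\ell}\Big)=P_r.$$
The transmitter's power is at most $P$.

Given $\Gamma$, the difference $\Pi_j-\Pi_j^\circ$ has at most $(e^k+1)^2$ values. Its entropy is therefore $O(\ell e^{-\gamma})=o(\nu)$. Adding a discrete vector to an output changes a mutual information by at most the entropy of that vector. So we may evaluate (2.3) with $\Pi^\circ$, at a cost of $o(\nu)$ per cell.

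The received signal power is then at most
$$\bar S=(1+c)^2u+p+\frac{\mathcal E}{2\ell}\mathbb E(1+cA)^2=(1+c)^2(P-\bar p)+\bar p.$$
This equals $S(\bar p)-O(\mathcal Ee^{-\gamma}/\ell)$, and hence
$$\ell(\bar S-S^*)=\Theta(\kappa_0\nu)-o(\nu). \tag{B4}$$

**Entropy of the erasures.** Let $H_A=H(A|B,\Gamma)$, and abbreviate $g(B)$ to $g$. We have $\imath(g,y)-\ell C(q/\nu)=D_0+D_1$, where
$$D_0=\frac{\|g\|^2+\|Z_r\|^2}{2(q+\nu)}-\frac{\|Z_r\|^2}{2\nu},\qquad D_1=\frac{\langle g,Z_r\rangle}{q+\nu}.$$
The threshold for $D_0+D_1$ is some $\gamma'\in[\gamma,\gamma+1]$. Replacing $Z_r$ by $-Z_r$ preserves $D_0$ and changes the sign of $D_1$. Therefore, given $g$ and the unordered pair $\{Z_r,-Z_r\}$, the bit $A$ is fair whenever $|D_0-\gamma'|<|D_1|$.

The pair $(D_0,D_1)$ is a sum of $\ell$ i.i.d. centered vectors. Their two coordinates are uncorrelated, with variances $\Theta(1)$ and bounded third absolute moments. Also $\gamma'=o(\sqrt\ell)$. The bivariate central limit theorem now gives a constant $h_0>0$ such that, for all large $\Lambda$ and all $\nu\le\bar\nu$,
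$$H_A\ge h_0. \tag{B5}$$

**Information at the relay.** First apply Lemma 1(a) to the words $g$ in noise of variance $\nu+p-q$, without side information. Both $I_0$ and $k-I_0$ are $\Theta(\ell)$. With $t=k$ and a small constant $\theta$, the loss is $e^{-\Omega(\ell)}$. Adding $I(B;y)=h(y)-h(Z_r)$ to (B3) gives
$$\tfrac1JI(F';F'+Z_r')\ge \ell C\Big(\frac{p-q}{\nu}\Big)+\ell C\Big(\frac{q}{\nu+p-q}\Big)-o(\nu)=\ell C(p/\nu)-o(\nu). \tag{B6}$$

Conditioning on $V'$ can only reduce the entropy of the second half. So the second half adds, per cell, at least
$$\ell C(p/\nu)+I(B;f(B)+G_{p+\nu}\,|\,y).$$
Apply Lemma 1(a) to the pulses, with $D=(y,g(\cdot))$, $\theta=1$ and $t=3I_0$. Here
$$I_0=\frac{\mathcal E}{2(p+\nu)}-O(\gamma^2/\ell)=\Theta(\gamma).$$
By Lemma 1(b) for the words $g$, and then the Berry–Esseen theorem,
$$\Pr\{\pi(B)\le e^{-t}\}\ge\Pr\{\imath(g,y)\le k-2t\}-e^{-t}\ge1-\alpha-O(\gamma/\sqrt\ell)-e^{-t}.$$
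By (B2), the pulse thus contributes at least $(1-\alpha)\mathcal E/(2(p+\nu))-o(1)$. Concavity of $C$ gives
$$\tfrac1JI(F;F+Z_r)\ge2\ell C(\bar p/\nu)-o(1). \tag{B7}$$

**Information at the legitimate receiver.** Let $T_0=(1+c)^2u+p+1$. In law, $Y'$ is $F'+Z_r'$ plus independent Gaussian noise of variance $T_0-p-\nu$. The entropy power inequality and (B6) give
$$\tfrac1Jh(Y')\ge\tfrac\ell2\log(2\pi eT_0)-o(\nu).$$
Conditioning on $V'$ and the $A_j$ gives
$$\tfrac1Jh(Y''|Y')\ge\tfrac\ell2\log(2\pi eT_0)+I\big(B;(1+cA)f(B)+G_{T_0}\,\big|\,\tilde y,A\big),$$
where $\tilde y=g(B)+G_{T_0-p}$.

Since $T_0-p\ge1>\bar\nu$, the information density of $\tilde y$ has mean $k-\Omega(\ell)$. By (B1) and Lemma 1(b), the posterior probability of $B$ given $\tilde y$ is $e^{-\Omega(\ell)}$, except with probability $e^{-\Omega(\ell)}$. Revealing the bit $A$ multiplies it by more than $e^{t}$ with probability at most $2e^{-t}$. So the same conclusion holds given $(\tilde y,A)$.

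Now apply Lemma 1(a) for each value of $A$, with $I_0=\Theta(\mathcal E)$, $\theta=1$ and $t=\Omega(\ell)$. By (B2), the last mutual information is at least $\mathcal E\,\mathbb E(1+cA)^2/(2T_0)-o(\nu)$. We also have $h(Y|U,F)\le h(Z_1)+JH_A$. Concavity of the logarithm gives
$$\tfrac1JI(U,F;Y)\ge2\ell C(\bar S)-H_A-o(\nu). \tag{B8}$$

**Equivocation analysis.** Given $(U,F)$, the wiretapper sees $cAf(B)+G_{N_2}$ in each cell. A minimum-distance test finds $A$ with error probability at most
$$\mathbb E e^{-c^2\|f(B)\|^2/(8N_2)}=e^{-\Omega(\mathcal E)}.$$
By Fano's inequality, $h(Z|U,F)\ge h(Z_2)+J(H_A-o(\nu))$. Bounding $h(Z)$ by the Gaussian entropy yields
$$\tfrac1JI(U,F;Z)\le2\ell C(\bar S/N_2)-H_A+o(\nu). \tag{B9}$$

**The achieved rate.** Since $p^*/\nu=S^*$, (B4) gives
$$2\ell C(\bar S)-2\ell C(\bar p/\nu)\le O(\kappa_0)+o(1).$$
Fix $\kappa_0$ so that the first term on the right is at most $h_0/2$. By (B5), for large $\Lambda$ the right side of (B7) exceeds that of (B8). When we subtract (B9), the term $H_A$ cancels. Theorem 1 and (B4) then give
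$$2\ell\,C_\Sigma\ge2\ell\,\psi(\bar S)-o(\nu)\ge2\ell R_{DF}+\Omega(\kappa_0\nu)-o(\nu).$$
Fix $\Lambda$ large enough that the gain is $\Omega(\nu)$. Since $\ell\le2\Lambda^5\nu^{-4}\log^4(e/\nu)$, this proves (2.4). ∎

## Appendix C. Proof of Theorem 3

Again take $N_1=1$ and $N_r=\nu$. Fix any code and write $X=X_1+X_2$. Known means can be removed at the transmitters and restored at the other nodes, so we may assume $\mathbb E\|X\|^2\le nP$.

**Step 1: The cost of relay randomness that cannot be decoded.** Define $s$, $a(N)$ and $\mu$ by
$$nC(s)=I(X,X_r;Y),\qquad na(N)=I(X_r;X_r+G_N|X),$$
$$n\mu=\mathbb E\big\|X_r-\mathbb E[X_r|X,X_r+G_1]\big\|^2.$$
We may realize $Z$ as $Y+G_{N_2-1}$, since this changes neither the error probability nor the leakage. Fano's inequality and secrecy give
$$n(R_1+R_2)-o(n)\le I(X;Y|Z)=I(X;Y)-I(X;Z).$$
We have $I(X;Y)=nC(s)-na(1)$. By the entropy power inequality, $I(X;Z)\ge nC(s/N_2)-na(N_2)$.

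By the I-MMSE identity [17], the derivative of $a$ with respect to $1/N$ is half the normalized estimation error at noise $N$. For $N\ge1$ this error is at least $\mu$. Therefore
$$R_1+R_2\le\psi(s)-\lambda\mu+o(1),\qquad \lambda=\tfrac12(1-1/N_2)=\psi'(0). \tag{C1}$$

Since $ns\le\mathbb E\|X+X_r\|^2$, (2.5) follows. A noiseless relay can add noise of its own. So letting $\nu\downarrow0$ in $R_{DF}$ proves equality at $\nu=0$.

From now on let $0<\nu\le\min\{1/4,\nu_0/2\}$ and $\Delta=s-S^*$. If $\Delta\le0$, then (C1) proves (2.6). Otherwise, by concavity,
$$R_1+R_2\le R_{DF}+\lambda(\Delta-\mu)+o(1). \tag{C2}$$

**Step 2: A gain requires relay randomness.** Put
$$c=\sqrt{\frac{P_r}{P-p^*}},\qquad \sigma^2=p^*+\nu=\Theta(\nu),\qquad u=X_r/c,\qquad np=\mathbb E\|X-u\|^2.$$
The identity $\|X+cu\|^2=(1+c)\|X\|^2+c(1+c)\|u\|^2-c\|X-u\|^2$ and the power constraints give
$$\Delta\le c(p^*-p). \tag{C3}$$

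Let $f_i(\cdot|Y_r^{i-1})$ be the conditional density of $Y_{r,i}$. It is unchanged by conditioning on the relay's private randomness. Define
$$\delta_i=\mathbb E\,D\big(f_i(\cdot|Y_r^{i-1})\,\|\,\mathcal N(u_i,\sigma^2)\big),\qquad \delta=\frac1n\sum_i\delta_i.$$
Since $Z_{r,i}$ is independent of $(X_i,u_i)$, expanding the divergence gives
$$\tfrac1nI(X;Y_r)=C(S^*)-\delta-\frac{p^*-p}{2\sigma^2}. \tag{C4}$$

To compare the receiver with the relay, we use the method of [11].

**Lemma 2.** Let $X,V$ be random vectors in $\mathbb R^n$, and let $0<N<N'$. Then
$$I(X;X+G_{N'})\le I(X;V)+\frac{N}{N'-N}\,\mathbb E\,D\big(P_{V|X}\,\|\,\mathcal N(X,NI)\big).$$

*Proof:* Assume that the right side is finite. Let $\xi=G_N$, $\xi'=\xi+G_{N'-N}$ and $\beta=1-N/N'$. Borell's reverse hypercontractive inequality [18] states, in this case, that for $v\ge0$,
$$\mathbb E\log\mathbb E[v(\xi)|\xi']\ge\beta^{-1}\log\mathbb E\,v(\xi)^\beta.$$
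Let $f_V$ be the density of $V$, and let $r=f_V*\phi_{N'-N}$. For fixed $x$, take $v(z)=f_V(x+z)/\phi_N(z)$. Then $\mathbb E[v(\xi)|\xi']=r(x+\xi')/\phi_{N'}(\xi')$, so the left side equals $-D(\mathcal N(x,N'I)\|r)$.

Write $D_x=D(P_{V|x}\|\mathcal N(x,NI))$. By the variational formula for divergence, the right side is at least
$$\mathbb E[\log v(V-x)|X=x]-D_x/\beta=-D(P_{V|x}\|f_V)-(\beta^{-1}-1)D_x.$$
Average over $x$ and use $I(X;X+G_{N'})\le\mathbb E\,D(\mathcal N(X,N'I)\|r)$. ∎

Split $Z_1=G+G'$ into independent parts of variance $1/2$. Let $Q=X_r+G$ and $a=a(1/2)$. Since $Y=Q+(X+G')$,
$$nC(s)\le I(X;Q)+I(X;X+G'|Q)+na.$$
Apply Lemma 2 conditionally on $Q$, with $V=Y_r$, $N=\nu$ and $N'=1/2$. The coefficient is at most one, and the average divergence is $I(Y_r;Q|X)\le na$. Since $X\to Y_r\to Q$ is a Markov chain, we obtain
$$nC(s)\le I(X;Y_r)+2na.$$
Combining this with (C3), (C4) and $s>S^*$ gives
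$$\delta+\frac{\Delta}{2c\sigma^2}\le2a. \tag{C5}$$

**Step 3: The relay's signal varies slowly with its noise.** We use the Maurey–Pisier rotation [19]. Let $\tilde Z_r$ be an independent copy of $Z_r$, and set
$$Y_r(\theta)=X+Z_r\cos\theta+\tilde Z_r\sin\theta.$$
Fix an integer $m\ge2$. For $0\le j\le m$, run the relay encoder on $Y_r(j\pi/(2m))$ with fresh private randomness, and call its output $X_r^{(j)}=cu^{(j)}$. All consecutive pairs have the same law. Put $nd=\mathbb E\|u^{(1)}-u^{(0)}\|^2$.

**Lemma 3.** For an absolute constant $K_1$,
$$d\le K_1\sigma^2(\log m)(\delta+m^{-2}).$$

*Proof:* Differentiating the Gaussian mixture densities shows that, for $l<i$,
$$\frac{\partial}{\partial y_l}\log f_i(y_i|y^{i-1})=\frac{\mathbb E[X_l|y^i]-\mathbb E[X_l|y^{i-1}]}{\nu}.$$
For fixed $l$, the numerators are martingale increments. Their mean squares sum to at most $\mathbb E(X_l-\mathbb E[X_l|Y_r^l])^2\le\nu$. With $\nabla$ taken in the past coordinates, it follows that
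$$\sum_i\mathbb E\|\nabla\log f_i(Y_{r,i}|Y_r^{i-1})\|^2\le n/\nu.$$
The derivative of $Y_r(\theta)$ is $\mathcal N(0,\nu I)$ and independent of $Y_r(\theta)$. Therefore
$$\sum_i\mathbb E\int\Big(\frac{\partial}{\partial\theta}\sqrt{f_i(y|Y_r^{i-1}(\theta))}\Big)^2dy\le\frac n4.$$

Write $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and recall that $\mathsf H^2(f,g)\le D(f\|g)$. Apply Cauchy–Schwarz over an arc of length $\pi/(2m)$. The densities $f_i$ at its two ends then have $\mathbb E\mathsf H^2\le m^{-2}$ on average over $i$.

Let $z_i=u_i^{(1)}-u_i^{(0)}$. The triangle inequality for $\mathsf H$, applied to $\mathcal N(u_i^{(0)},\sigma^2)$ and $\mathcal N(u_i^{(1)},\sigma^2)$ through these two densities, gives
$$\frac1n\sum_i2\,\mathbb E\big(1-e^{-z_i^2/(8\sigma^2)}\big)\le3(2\delta+m^{-2}).$$
With $\tau^2=8\sigma^2\log m$, this implies
$$\frac1n\sum_i\mathbb E\min\{z_i^2,16\tau^2\}\le48\tau^2(2\delta+m^{-2}). \tag{C6}$$

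It remains to bound the tail. The variable $z_i$ is a signed sum of four terms $w$: the two copies of $Y_{r,i}-u_i$ and the two noise samples. Hence
$$(z_i^2-16\tau^2)^+\le4\sum_w(w^2-\tau^2)^+.$$
For $w=Y_{r,i}-u_i$, convexity gives $D(P_w\|\mathcal N(0,\sigma^2))\le\delta_i$. The variational formula, with test function $(w^2-\tau^2)^+/(4\sigma^2)$, then yields
$$\mathbb E(w^2-\tau^2)^+\le4\sigma^2(\delta_i+\sqrt2\,m^{-2}).$$
The noise samples obey the same bound, since they are Gaussian with variance $\nu\le\sigma^2$. Adding these estimates to (C6) proves the lemma. ∎

**Step 4: A slowly varying signal with small $\mu$ carries little randomness.** Let $Q^{(j)}=X_r^{(j)}+G^{(j)}$, with independent noises of variance $1/2$. Given $X$, the pair $(X_r^{(m)},Q^{(m)})$ is independent of $Q^{(0)}$. Thus
$$\begin{aligned}
na&=I(X_r^{(m)};Q^{(m)}|X,Q^{(0)})\\
&\le I\big(X_r^{(1)},\dots,X_r^{(m)};Q^{(1)},\dots,Q^{(m)}\,\big|\,X,Q^{(0)}\big)\\
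&\le\sum_{j=1}^m\big[h(Q^{(j)}|X,Q^{(j-1)})-h(G^{(j)})\big].
\end{aligned}$$
The estimate $\mathbb E[X_r^{(j-1)}|X,Q^{(j-1)}]$ has mean squared error at most $n\mu$ for $X_r^{(j-1)}$. Its error for $X_r^{(j)}$ is therefore at most $2n(\mu+c^2d)$. The Gaussian entropy bound and $C(2x)\le x$ give
$$a\le2m(\mu+c^2d). \tag{C7}$$

By (C5), (C7) and Lemma 3, there is $K_2\ge1$, depending only on $P$ and $P_r$, such that
$$\delta+\frac{\Delta}{2c\sigma^2}\le K_2m\big[\mu+\nu(\log m)(\delta+m^{-2})\big].$$
Choose $m=\lfloor1/(K_2\nu\log(1/\nu))\rfloor$. For small $\nu$, we have
$$m\ge2,\qquad K_2m\nu\log m\le1,\qquad 2c\sigma^2K_2m\le1.$$
The terms in $\delta$ then drop out, leaving
$$\Delta-\mu\le2c\sigma^2m^{-2}=O\big(\nu^3\log^2(1/\nu)\big).$$
Substituting this in (C2) proves (2.6). ∎

## Appendix D. Proof of Theorem 4

Keep the notation of Appendix C. As there, only the case $\Delta>0$ needs treatment.

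Talagrand's inequality [20] states that the squared Wasserstein distance from any law to $\mathcal N(0,\nu I)$ is at most $2\nu$ times its divergence from that Gaussian. Apply it to $Z_r$ given $(X,Q)$. This gives $\tilde Z\sim\mathcal N(0,\nu I)$, independent of $(X,Q)$, with $\mathbb E\|Z_r-\tilde Z\|^2\le2\nu na$.

The same inequality at variance $\sigma^2$, applied to each $f_i$, bounds the distance between the means. It gives $\mathbb E\|\hat X-u\|^2\le2\sigma^2n\delta$.

Let $\bar X=\mathbb E[X_r|X,Q]$. Given $X$, it is independent of $cg_n(X,\tilde Z)$. Comparing the two through $X_r$, $c\hat X$ and $cg_n(X,Z_r)$, we obtain
$$\mathbb E\|\bar X-\mathbb E[X_r|X]\|^2\le\mathbb E\|\bar X-cg_n(X,\tilde Z)\|^2\le4n\big(\mu+2c^2\sigma^2\delta+2c^2K_0^2\nu a\big)+o(n).$$
The Gaussian entropy bound also gives
$$na\le\mathbb E\|X_r-\mathbb E[X_r|X]\|^2\le n\mu+\mathbb E\|\bar X-\mathbb E[X_r|X]\|^2.$$
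When $8c^2K_0^2\nu\le1/2$, these imply $a\le10\mu+16c^2\sigma^2\delta+o(1)$. Since $\sigma^2=\Theta(\nu)$, (C5) gives $\Delta\le\mu+o(1)$ for small $\nu$. The theorem follows from (C2). ∎

## Appendix E. Proof of Theorem 5

Suppose first that $\nu>0$, and let $S_k=(P_k/P)S^*$. Use the DF code for the multiple-access relay channel [15], [21] with
$$X_k=U_k+F_k,\qquad X_r=\sqrt{\frac{P_r}{P-p^*}}\,(U_1+U_2).$$
Here the $U_k$ and $F_k$ are independent Gaussians, with variances $(P_k/P)(P-p^*)$ and $(P_k/P)p^*$. Since $p^*/N_r=S^*/N_1$, the relay and the receiver impose the same conditions. Both decode messages $M_1,M_2$ of rates $t_1,t_2$ if
$$t_k<C(S_k/N_1),\qquad t_1+t_2<C(S^*/N_1).$$

Take $t_2$ just below $C(S_2/N_2)$, and $t_1$ just below $C(S^*/N_1)-C(S_2/N_2)$. These rates are admissible because (3.1) and $S^*\ge P+P_r$ give $N_2\le N_1+S_1$.

Given $M_1$, the wiretapper can decode $M_2$ by backward decoding. Bounding the total leakage as in Appendix A, we obtain
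$$\tfrac1nI(M_1;Z)=\tfrac1nI(M_1,M_2;Z)-t_2+o(1)\le C(S^*/N_2)-t_2+o(1).$$
Treat $M_2$ as dummy randomness, and apply wiretap coding to $M_1$. This achieves rate pairs approaching $(R_{DF},0)$. Symmetry and time sharing give $\mathcal T(R_{DF})\subseteq\mathcal R$, and Theorem 2 shows that the inclusion is strict.

For $\nu=0$, the inclusion follows by letting the relay add vanishing noise, and (2.5) gives equality. The outer inclusion is (2.6). ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, 1978.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[4] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel," *IEEE Trans. Inf. Theory*, 2008.

[5] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, 2008.

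[6] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[7] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, 2011.

[8] V. Aggarwal, L. Sankar, A. R. Calderbank and H. V. Poor, "Secrecy capacity of a class of orthogonal relay eavesdropper channels," arXiv:0812.2275.

[9] S.-H. Lee and A. Khisti, "The degraded Gaussian diamond-wiretap channel," arXiv:1504.05900.

[10] X. Wu, L. P. Barnes and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[11] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, 2020.

[12] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, 2022.

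[13] B. Dai and Z. Ma, "Multiple-access relay wiretap channel," arXiv:1403.7883, 2014.

[14] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inf. Theory*, 2014.

[15] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, 2005.

[16] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[17] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[18] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[21] L. Sankaranarayanan, G. Kramer and N. B. Mandayam, "Capacity theorems for the multiple-access relay channel," *Proc. Allerton Conf.*, 2004.
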